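# Optimal Safe Tracking Along a Fixed Path in Uncertain Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Model Predictive Control (MPC) guards against a-priori unknown obstacles by always keeping a plan that avoids a worst-case forecast and ends at rest. We ask whether a controller can also have the smallest delay, at all times and in every environment, among all motions that keep such plans, including motions chosen with knowledge of the future. We consider systems that move forward along a fixed path, are safe at rest, and receive nested forecasts of the earliest time at which each point may be occupied. For nonlinear second-order dynamics whose stopping time is nondecreasing in the speed, and for forecasts that spread at a given obstacle speed, we give a necessary and sufficient condition. If it holds, a scheme that uses only the current worst-case forecast is optimal. If it fails, every safe controller can be blocked forever in an environment that another safe motion traverses. For constant limits, the condition is that obstacle speed over top speed is at least braking over acceleration. With bounds on derivatives up to order three or more and fast sampling, no optimal controller exists. However, starting from rest, a system that is $8\mathrm e$ times faster can keep up with every safe motion, whatever the order and the bounds.

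## I. Introduction

A system that tracks a reference among moving obstacles must sometimes slow down or stop. In Model Predictive Flexible trajectory Tracking Control (MPFTC), Batkovic, Ali, Falcone and Zanon [1], [2] allow for this by evaluating the reference at a controlled clock. They prove recursive feasibility when the obstacle forecasts are nested and every plan ends in a safe set. The same principle underlies passively safe navigation [3], [4] and backup-based safety filters [5].

A second objective of [1] is to follow the reference as closely as safety permits, and no theorem there addresses it while obstacles are active. It is not clear that this objective can be met at all. A vehicle that drives up to an obstacle and stops may be overtaken, once the obstacle leaves, by one that hung back and is still rolling. This flying start is well known at traffic lights [6]. It suggests that the best safe controller depends on how obstacles tend to behave, so that a predictor is needed in addition to the worst-case forecast.

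For known constraints, the fastest speed profile along a path is classical [7], and it is the greatest element of a lattice [8]. For unknown obstacles, controllers that use the available free space greedily are proposed in [9], [10]. The closest work is that of Fujii and Pham [10], who steer at every step toward the farthest point at which the robot can safely stop. The scheme in Section III is a continuous-time version of theirs. Their optimality proof shows that no larger input is safe from the same state, which does not cover a competitor that hangs back. To our knowledge, it was not known when any safe controller is optimal over entire closed-loop runs.

We study motion along a fixed path, with rest as the safe set and forecasts given as deadlines. Our contributions are the following.

(a) For second-order dynamics with monotone stopping time, we characterize exactly when one causal controller is never behind any safe motion. Otherwise, every safe controller can be blocked forever while a safe motion goes on (Theorem 1). For a vehicle with constant limits, the condition is

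$$\frac{\text{obstacle speed}}{\text{top speed}}\ \ge\ \frac{\text{maximal braking}}{\text{maximal acceleration}}.$$

(b) For arbitrary dynamics starting at rest, rest-to-rest moves that are four times faster than a competitor's flying starts make up for any knowledge of the future (Theorem 2).

(c) Under derivative bounds of order $m\ge3$ and fast sampling, optimality with equal bounds is impossible (Theorem 3). From rest, a speed-up that is independent of $m$ and of the bounds restores it (Theorem 4).

Measuring the value of foresight by a speed-up is an idea from online scheduling [11]. The estimates for Theorem 4 adapt the classical proofs of the Denjoy–Carleman theorem [12], [13]. The convolution profiles used there also appear in trajectory generation [14].

Section II defines the problem, Section III treats second-order systems, and Section IV treats general dynamics. Section V evaluates the conditions on three examples, and Section VI concludes.

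### A. Notation

Time is continuous, and forecasts arrive at $t_k=kt_{\mathrm s}$, $k=0,1,\dots$. The configuration of the system is $\mathbf r(\tau)$, where $\mathbf r$ is the reference and the clock $\tau$ is continuous and nondecreasing. We also call $\tau$ the position.

A *motion* is a state trajectory on a half-line $[s,\infty)$ that satisfies the dynamics and the known constraints. Its arrival time at $y$ is $\theta(y):=\inf\{t\ge s:\tau(t)\ge y\}$. It *reaches* $y$ if $y>\tau(s)$ and $\theta(y)<\infty$. We write $c_+:=\max\{c,0\}$.

## II. Problem Description

At time $t_k$ the controller learns a deadline $D_k(y)$, after which the configuration $\mathbf r(y)$ may be in contact with an obstacle. An *environment* is a sequence $(D_k)_{k\ge0}$, which does not depend on the motion. We fix an obstacle speed $V>0$ and an increasing homeomorphism $\ell:\mathbb R\to\mathbb R$ that measures distance along the path.

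**Assumption 1 (Unknown constraints).**

**a)** Each $D_k:\mathbb R\to[t_k,\infty)$ is upper semicontinuous, equals $t_k$ for all large $y$, and satisfies $D_k\le D_{k+1}$.

**b)** $V|D_k(y)-D_k(z)|\le|\ell(y)-\ell(z)|$ for all $k,y,z$.

Part a) combines a finite look-ahead with the nestedness of [1, Assumption 4]. Part b) says that the region which may be occupied spreads along the path at speed at least $V$.

**Example 1.** Let $\mathcal B(y)$ be the body of the system at $\mathbf r(y)$, and suppose that none of its points moves by more than $|\ell(y)-\ell(z)|$ between $y$ and $z$. Let the closed set $\mathcal O_k$ contain the obstacles and all unobserved space, including the far part of the path. Suppose that $\mathcal O_{k+1}$ lies within distance $Vt_{\mathrm s}$ of $\mathcal O_k$. Then

$$D_k(y)=t_k+\operatorname{dist}(\mathcal B(y),\mathcal O_k)/V$$

satisfies Assumption 1. The number and shapes of the obstacles are arbitrary, and obstacles may disappear.

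A *plan* at step $k$ is a motion starting at $t_k$ such that

$$\theta(y)\le D_k(y)\quad\text{for every } y \text{ that it reaches.}\tag{1}$$

Standing still is thus always allowed, as in [1, Example 3]. By Assumption 1a, the position of a plan is bounded and becomes constant in finite time. A *controller* selects the motion on $[t_k,t_{k+1}]$ as a function of the initial state and of $D_0,\dots,D_k$.

**Definition 1 (Safety).** A motion is safe in an environment if, for every $k$, it coincides on $[t_k,t_{k+1}]$ with a plan at step $k$. A controller is safe if its motion is safe whenever the initial state admits a plan at step $0$.

**Remark 1.** Requiring plans excludes no controller that guarantees constraint satisfaction. Suppose that, in every environment, a controller ensures $\theta(y)\le D_j(y)$ whenever $\theta(y)\in(t_j,t_{j+1}]$. Continue a given environment after step $k$ by $D_j=\max\{D_k,t_j\}$, so that no new information arrives. The resulting motion from $t_k$ on is a plan, and by causality it agrees with the original motion up to $t_{k+1}$.

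A *competitor* is any safe motion from the same initial state as the controller. It may be chosen with knowledge of the whole environment. We mark its variables with a tilde.

**Definition 2 (Optimality and liveness).** A safe controller is *optimal* if $\tau(t)\ge\tilde\tau(t)$ for all $t$, all environments, all initial states and all competitors. It is *live* if $\tau(t)\to\infty$ whenever $\tilde\tau(t)\to\infty$ for some competitor.

An optimal controller minimizes the delay $t-\tau(t)$ at every time. No safe controller can then improve on it for any cost that is monotone in the delay, under any probability law for the environment. We will also allow the controller a more capable system than the competitors, in order to measure what their foresight is worth.

## III. Optimal Safe Tracking for Second-Order Systems

### A. Clock Dynamics

The state is $x=(\tau,\omega)$, and competitors obey

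$$\dot\tau=\omega\in[0,1],\qquad -b(x)\le\dot\omega\le a(x).\tag{2}$$

The controlled system obeys (2) with $a$ replaced by some $\bar a\ge a$. The main case is $\bar a=a$. The rate $\omega=1$ corresponds to the unmodified reference.

For a fully actuated mechanical system on a regular path, the torque is affine in $(\dot\omega,\omega^2)$. Torque bounds therefore take the form (2), with $a,b>0$ if they hold strictly both on the reference and at rest [7].

Let $\sigma(x)$ be the stopping position and $T(x)$ the stopping time under full braking.

**Assumption 2 (Regularity).** The functions $a,\bar a,b$ are Lipschitz and lie between two positive constants. The stopping time $T(\tau,\omega)$ is nondecreasing in $\omega$.

The last property is automatic when $b$ does not depend on $\tau$. Corollary 2 gives another sufficient condition. Taking $\omega$ as the independent variable during braking shows that $\sigma$ and $T$ are Lipschitz and that $\sigma$ increases in both arguments.

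Along a motion, the speed is a function of the position, which we call its *profile*. We use the following objects.

- $\xi_x(s)$ is the position after full acceleration from $x$ for a time $s$, with the speed capped at $1$. Its profile is $\alpha_x$.
- $\beta_z$ is the profile of full braking to rest at $z$, extended by $1$ to the left.
- For $z\ge\sigma(x)$, the motion $\pi(x,z)$ accelerates fully until $\sigma=z$, brakes fully, and then rests.

A bar denotes the corresponding objects for $\bar a$. Finally, define

$$G(x):=\ell(\sigma(x))+V\,T(x).\tag{3}$$

This is the nearest location from which an oncoming obstacle still leaves the system time to stop.

Parts b) and c) of the next lemma are the usual comparison facts for time-optimal profiles [7], [8].

**Lemma 1.** Under Assumption 2, the following hold for both systems.

a) Along every motion, $\sigma(x(t))$ and $t+T(x(t))$ are nondecreasing. Hence so is $G(x(t))+Vt$.

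b) A motion from $(\tau,\omega_0)$ with $\omega_0\le\omega$ has profile at most $\alpha_{(\tau,\omega)}$ and is never ahead of $\xi_{(\tau,\omega)}$.

c) The profile of $\pi(x,z)$ is $\min\{\alpha_x,\beta_z\}$. A motion from $x$ that does not exceed $z$ is never ahead of $\pi(x,z)$. If it reaches $z$ at the same time, it equals $\pi(x,z)$.

d) If $\tilde\tau\le\tau$ and $G(\tilde x)\le G(x)$, then $\sigma(\tilde x)\le\sigma(x)$.

*Proof.* a) Both functions are Lipschitz in $t$. For almost every $t$ with $\omega(t)>0$, compare $x(t+h)$ with the result of full braking for a time $h$. Up to $o(h)$, the position is the same and the speed is no smaller. Both functions are constant under braking and nondecreasing in $\omega$, so their derivatives are nonnegative. If $\omega(t)=0$, then $T=0$ and $\sigma=\tau(t)$, and neither can become smaller.

b) Write $\omega(y)$ for the profile and $\alpha$ for the bound. Where $\omega(y)>\alpha(y)$, we have $\alpha(y)<1$, and almost everywhere

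$$\tfrac{\mathrm d}{\mathrm dy}(\omega^2-\alpha^2)\le2L(\omega-\alpha)\le\tfrac L\alpha(\omega^2-\alpha^2),$$

where $L$ is the Lipschitz constant of $a$. The function $1/\alpha$ is locally integrable, since $\alpha^2\ge\min\{1,2(y-\tau)\inf a\}$. Gronwall's inequality gives $\omega\le\alpha$. The second claim follows because crossing an interval takes at least $\int\mathrm dy/\omega(y)$.

c) Braking curves do not cross. Hence, for $y\le z$, we have $\sigma(y,\omega)\le z$ exactly when $\omega\le\beta_z(y)$. By a) and b), every motion in question has profile at most $\min\{\alpha_x,\beta_z\}$, and $\pi(x,z)$ attains this bound. The difference in arrival times is therefore nonnegative and nondecreasing in $y$. If it vanishes at $z$, it vanishes everywhere.

d) Otherwise, braking from $\tilde x$ passes the position $\tau$ at a speed above $\omega$. Then $T(\tilde x)\ge T(x)$, and so $G(\tilde x)>G(x)$. ∎

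Position alone does not order states, since a state that is behind may be faster. We instead write

$$x\succeq\tilde x\quad:\Longleftrightarrow\quad\bar\xi_x(s)\ge\xi_{\tilde x}(s)\ \text{ for all } s\ge0.$$

This implies $\tau\ge\tilde\tau$.

**Lemma 2.** Suppose that Assumption 2 holds and $\tilde\tau\le\tau$. Let all motions start at the same time.

a) If $x\succeq\tilde x$ and $z\ge\max\{\sigma(x),\sigma(\tilde x)\}$, then $\bar\pi(x,z)$ is never behind a motion of (2) from $\tilde x$ that does not exceed $z$.

b) If $x\not\succeq\tilde x$, there is $z>\tau$ with $z\ge\max\{\sigma(x),\sigma(\tilde x)\}$ such that $\pi(\tilde x,z)$ reaches $z$ strictly before $\bar\pi(x,z)$.

*Proof.* Put $\bar\alpha=\bar\alpha_x$, $\alpha=\alpha_{\tilde x}$, and

$$\Gamma(y):=\int_\tau^y\frac1{\bar\alpha}-\int_{\tilde\tau}^y\frac1\alpha,\qquad y\ge\tau.$$

Then $x\succeq\tilde x$ exactly when $\Gamma\le0$. Let $y_{\mathrm c}$ be the first $y\ge\tau$ with $\bar\alpha(y)\ge\alpha(y)$. It is finite because $\bar\alpha$ reaches $1$. By Lemma 1b and $\bar a\ge a$, we have $\bar\alpha\ge\alpha$ beyond $y_{\mathrm c}$. Thus $\Gamma$ is largest at $y_{\mathrm c}$.

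a) By Lemma 1c, it suffices to compare with $\pi(\tilde x,z)$. On $(\tau,z)$,

$$\frac1{\min\{\bar\alpha,\beta_z\}}-\frac1{\min\{\alpha,\beta_z\}}\le\Big(\frac1{\bar\alpha}-\frac1\alpha\Big)_+.$$

Moreover, $\pi(\tilde x,z)$ needs at least $\int_{\tilde\tau}^\tau1/\alpha$ to arrive at $\tau$. Hence the arrival time of $\bar\pi(x,z)$ at $y\in(\tau,z]$, minus that of $\pi(\tilde x,z)$, is at most $\Gamma(\min\{y,y_{\mathrm c}\})\le0$.

b) Now $\Gamma(y_{\mathrm c})>0\ge\Gamma(\tau)$. So $y_{\mathrm c}>\tau$, and the two speeds agree at $y_{\mathrm c}$. Take $z=\sigma(y_{\mathrm c},\alpha(y_{\mathrm c}))$, which has the required lower bounds by Lemma 1a. Both motions accelerate up to $y_{\mathrm c}$ and then brake along the same curve. Their arrival times at $z$ differ by $\Gamma(y_{\mathrm c})$. ∎

### B. The MPC Scheme

At time $t_k$, solve

$$z_k:=\max\big\{z\ge\sigma(x(t_k))\ :\ \bar\pi(x(t_k),z)\text{ is a plan at step }k\big\},\tag{4}$$

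and follow $\bar\pi(x(t_k),z_k)$ until $t_{k+1}$. Let $t_k^{\mathrm f}\ge t_k$ be the arrival time of this plan at $z_k$.

By Lemma 1c, no plan from $x(t_k)$ is ever ahead of this one. Thus (4) solves the flexible tracking problem with a terminal rest constraint, for every cost that is monotone in the delay.

**Lemma 3.** Suppose that Assumptions 1 and 2 hold and that the initial state admits a plan. Then (4) has a solution at every step, the closed loop is safe, and

$$D_k(z_k)\le t_k^{\mathrm f}.\tag{5}$$

*Proof.* Write $x=x(t_k)$. If some plan from $x$ ends at $z$, then $\bar\pi(x,z)$ is a plan by Lemma 1c. The feasible values of $z$ are bounded by Assumption 1a. If $z$ is their supremum, then $\bar\pi(x,z)$ satisfies (1) for $y<z$ by Lemma 1c, and at $z$ by continuity. So the maximum exists. The tail of a plan remains a plan because $D_k\le D_{k+1}$, which gives recursive feasibility and safety as in [1].

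For $z$ slightly above $z_k$, the motion $\bar\pi(x,z)$ meets all deadlines up to $z_k$. It arrives at $z$ by the time

$$t_k^{\mathrm f}+\int_{z_k}^z\Big(\frac1{\bar\alpha_x}+\frac1{\beta_z}\Big)=t_k^{\mathrm f}+O(\sqrt{z-z_k}).$$

If (5) failed, continuity of $D_k$ would make this motion a plan, contradicting maximality. ∎

### C. Optimality in Uncertain Environments

The next theorem reduces Definition 2 to a condition on pairs of states, which involves neither the forecasts nor the sampling time.

**Theorem 1 (Optimality or blocking).** Suppose that Assumption 2 holds, and consider all environments that satisfy Assumption 1. For every $t_{\mathrm s}>0$, the following are equivalent.

(i) For all states $x$ and $\tilde x$,

$$\tilde\tau\le\tau\ \text{ and }\ G(\tilde x)\le G(x)\quad\Longrightarrow\quad x\succeq\tilde x.\tag{6}$$

(ii) The scheme (4) is optimal.

(iii) Some safe controller is optimal.

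(iv) Some safe controller is live.

*Proof.* The implications (ii)⇒(iii)⇒(iv) are immediate.

**(i)⇒(ii).** Fix an environment and a competitor. We show that $x(t)\succeq\tilde x(t)$ for all $t$. This holds at $t=0$ by Lemma 1b. Suppose that it holds at $t_k$. Replace both motions after $t_k$ by their plans at step $k$, which changes nothing up to $t_{k+1}$. Let $\tilde z$ be the final position of the competitor's plan.

If $\tilde z>z_k$, Lemma 2a shows that $\bar\pi(x(t_k),\tilde z)$ arrives everywhere no later than the competitor's plan. It is then a plan itself, contradicting (4). Hence $\tilde z\le z_k$, and Lemma 2a with $z=z_k$ gives

$$\tilde\tau(t)\le\tau(t),\qquad t\ge t_k.\tag{7}$$

While the controller is in its acceleration phase, Lemma 1b gives, for every $s\ge0$,

$$\bar\xi_{x(t)}(s)=\bar\xi_{x(t_k)}(t-t_k+s)\ge\xi_{\tilde x(t_k)}(t-t_k+s)\ge\xi_{\tilde x(t)}(s).$$

At any later time $t$, the controller brakes or rests, so

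$$G(x(t))+Vt=\ell(z_k)+V\max\{t,t_k^{\mathrm f}\}.$$

If the competitor is already at $\tilde z$, then $G(\tilde x(t))=\ell(\tilde z)\le G(x(t))$. Otherwise it reaches $\tilde z$ at a time $\tilde t>t$. Lemma 1a, (1), Assumption 1b and (5) then give, in turn,

$$
\begin{aligned}
G(\tilde x(t))+Vt&\le\ell(\tilde z)+V\tilde t\le\ell(\tilde z)+VD_k(\tilde z)\\
&\le\ell(z_k)+VD_k(z_k)\le\ell(z_k)+Vt_k^{\mathrm f}.
\end{aligned}
$$

In both cases $G(\tilde x(t))\le G(x(t))$. By (6) and (7), $x(t)\succeq\tilde x(t)$, which completes the induction.

**(iv)⇒(i).** Suppose that (6) fails for $x,\tilde x$, and fix any safe controller. We construct an environment that blocks it.

*Step 1: normalizing the pair.* Raise $\tilde\omega$ continuously to $1$, and then raise $\tilde\tau$ to $\tau$. This never decreases $\xi_{\tilde x}$, and at the end $G(\tau,1)\ge G(x)$. Stopping at an intermediate point, we may assume that $G(\tilde x)=G(x)$. By Lemma 1d, $\sigma(\tilde x)\le\sigma(x)$, and therefore $T(\tilde x)\ge T(x)$.

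*Step 2: reaching both states.* Let $p$ and $\tilde p\le p$ be the positions at which the braking curves through $x$ and $\tilde x$ leave the speed $1$. For a large integer $n$, set

$$s=t_n+T(x)-T(p,1),\qquad\tilde s=t_n+T(\tilde x)-T(\tilde p,1).$$

Take the initial state $x_0=(p-s,1)$. The motion $X=\bar\pi(x_0,\sigma(x))$ cruises until time $s$ and then brakes. It satisfies (2), and $X(t_n)=x$. By Lemma 1a applied to cruising,

$$d:=(\tilde s-\tilde p)-(s-p)=T(\tilde x)-T(x)+[p+T(p,1)]-[\tilde p+T(\tilde p,1)]\ge0.$$

Let $\tilde X$ start from $x_0$, slow down and possibly wait, and return to speed $1$ with a delay of exactly $d$. This takes a distance bounded independently of $n$, so for large $n$ it is completed before $\tilde p$. Let $\tilde X$ then cruise to $\tilde p$, where it arrives at time $\tilde s$, and brake fully. Then $\tilde X(t_n)=\tilde x$.

*Step 3: an oncoming obstacle.* Consider the forecasts

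$$D_k^C(y):=\max\{t_k,\,(C-\ell(y))/V\}.$$

A motion that reaches its final position $z^{\mathrm f}$ at time $t^{\mathrm f}$ is a plan for $D_k^C$ exactly when $\ell(z^{\mathrm f})+Vt^{\mathrm f}\le C$. If $C$ stays fixed from step $k$ on, every safe motion is itself such a plan from $t_k$ on.

Suppose that such a plan starts from a state $x_1$ and reaches some $z\ge\sigma(x_1)$. Let $t_\pi$ be the arrival time of $\bar\pi(x_1,z)$ at $z$. We claim that

$$\ell(z)+Vt_\pi\le C,\quad\text{with equality only if the plan is }\bar\pi(x_1,z).\tag{8}$$

Indeed, switch to full braking when $\sigma$ first equals $z$. By Lemma 1a, the modified motion stops at $z$ by time $t^{\mathrm f}$. Lemma 1c gives $t_\pi\le t^{\mathrm f}$, and $z\le z^{\mathrm f}$ gives the inequality. Equality forces $z=z^{\mathrm f}$ and $t_\pi=t^{\mathrm f}$, so the uniqueness in Lemma 1c applies.

*Step 4: making the controller stop short.* Let $C_0=G(x)+Vt_n$. Both $X$ and $\tilde X$ are plans for $D_0^{C_0}$. Run the controller in the environment $(D_k^{C_0})$.

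If its motion is not $X$, then by (8) it never reaches $z:=\sigma(x)$, whereas the competitor $X$ does. In this case put $C=C_0$.

If its motion is $X$, take $z$ from Lemma 2b. Let $\tilde t$ be the arrival time at $z$ of $\pi(\tilde x,z)$ started at $t_n$. Put $C=\ell(z)+V\tilde t$, and use $D_k^C$ for $k\ge n$. The forecasts remain nested, because $C\ge C_0$ by Lemma 1a. The competitor follows $\tilde X$ until $t_n$ and then $\pi(\tilde x,z)$, which is safe. By causality, the controller is at $x$ at time $t_n$. By Lemma 2b and (8), it never reaches $z$.

In both cases, a competitor comes to rest at $z$ and the controller comes to rest strictly before $z$.

*Step 5: blocking.* Choose $y_{\mathrm b}$ strictly between the two final positions, and put $\delta=\ell(z)-\ell(y_{\mathrm b})$. Choose $n'>n$ such that both motions have ended by $t_{n'}$ and $C-Vt_{n'}\le\ell(y_{\mathrm b})$. For $k\ge n'$, set $R_k=\ell(z+k-n'+1)+\delta$ and use

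$$D_k(y)=\max\Big\{D_k^C(y),\ t_k+\frac{\min\{\ell(y)-\ell(y_{\mathrm b}),\,R_k-\ell(y)\}}V\Big\}.$$

Assumption 1 still holds. Since $D_k(y_{\mathrm b})=t_k$ for all $k\ge n'$, the controller never reaches $y_{\mathrm b}$.

On the other hand, $D_k\ge t_k+\delta/V$ on $[z,z+k-n'+1]$. At every $t_k$ with $k\ge n'$, the competitor can therefore repeat a fixed small rest-to-rest move of duration $\min\{t_{\mathrm s},\delta/V,1\}$. It is safe and its position tends to infinity, so the controller is not live. ∎

**Remark 2.** The proof of (i)⇒(ii) treats each environment separately, so it covers every instance of Example 1. The converse uses the freedom in Assumption 1. For a point moving on a straight line, the forecasts in that proof come from Example 1, with $\mathcal O_k$ a half-line, or an interval and a half-line. They may involve the sudden clearing of a region. For a curved path they need not come from physical obstacles.

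### D. Verifying the Condition

**Corollary 1 (Position-independent limits).** Suppose that Assumption 2 holds, that $a,\bar a,b$ do not depend on $\tau$, and that $\ell(y)=v_{\mathrm r}y$. Put $\nu=V/v_{\mathrm r}$.

a) If $\bar a=a$, then (6) holds exactly when

$$(1-\omega)\,b(\omega)\le(\nu+\omega)\,a(\omega)\quad\text{for all }\omega\in[0,1].$$

For constant limits, this is $V/v_{\mathrm r}\ge b/a$.

b) If $a,\bar a,b$ are constants, then (6) holds exactly when

$$\frac1{\bar a}\le\frac1a-\frac{(b-\nu a)_+^2}{ab(a+b)}.\tag{9}$$

*Proof.* Here $G(x)/v_{\mathrm r}=\tau+\int_0^\omega(\nu+u)/b(u)\,\mathrm du$. Pairs with $\tilde\tau\le\tau$ and $\tilde\omega\le\omega$ satisfy $x\succeq\tilde x$, by translation invariance and Lemma 1b. For $\tilde\omega\ge\omega$, the worst case in (6) is $G(\tilde x)=G(x)$.

The function $\xi_{\tilde x}$ is convex, with slopes in $[\tilde\omega,1]$. Hence $x\succeq\tilde x$ exactly when

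$$\min_{s\ge0}\,(\bar\xi_x(s)-ws)\ge\min_{s\ge0}\,(\xi_{\tilde x}(s)-ws)\quad\text{for all }w\in[\tilde\omega,1].$$

Each minimum is attained when the speed equals $w$. So (6) is equivalent to

$$\int_\omega^w\frac{w-u}{\bar a(u)}\,\mathrm du\le\int_\omega^{\tilde\omega}\frac{\nu+u}{b(u)}\,\mathrm du+\int_{\tilde\omega}^w\frac{w-u}{a(u)}\,\mathrm du$$

for all $0\le\omega\le\tilde\omega\le w\le1$.

For $\bar a=a$, the integrals over $[\tilde\omega,w]$ cancel and $w=1$ is the worst case. This gives a).

For constants and $w>\omega$, put $q=(\tilde\omega-\omega)/(w-\omega)\in[0,1]$. The inequality becomes

$$\frac1{\bar a}\le\frac1b\Big(q^2+2q\,\frac{\nu+\omega}{w-\omega}\Big)+\frac{(1-q)^2}a.$$

The right side is smallest for $\omega=0$, $w=1$ and $q=(b-\nu a)_+/(a+b)$, which gives (9). ∎

The limits of a manipulator vary along the path. The next test covers this case, and for constant limits it reduces to the sharp threshold.

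**Corollary 2 (Position-dependent limits).** Let $\bar a=a$ and $b$ be Lipschitz and lie between two positive constants. Suppose that

- $1/a$ and $1/b$ are $\varepsilon$-Lipschitz in $\tau$, with $\varepsilon\le1/2$;
- $\ell$ is $v_{\mathrm r}$-Lipschitz;
- $a(y,\omega)\ge\rho\,b(z,\omega)$ for all $y,z,\omega$.

Then Assumption 2 holds, and the scheme (4) is optimal under Assumption 1 whenever

$$v_{\mathrm r}/V+\varepsilon\le(1-\varepsilon)\rho.\tag{10}$$

*Proof.* Put $\kappa=\mathrm e^{\varepsilon/2}$ and use the speed as the independent variable. By Gronwall's inequality, two braking solutions that start at equal speed and distance $\Delta$ stay within $\kappa\Delta$. The same holds for two accelerating solutions. Hence $\sigma$ is $\kappa$-Lipschitz in $\tau$, and $T$ is $\varepsilon\kappa$-Lipschitz in $\tau$.

If braking from $(\tau,\omega_1)$ to a speed $\omega<\omega_1$ takes a time $s$, it covers a distance at most $s$. Thus $T(\tau,\omega_1)\ge T(\tau,\omega)+(1-\varepsilon\kappa)s$. Since $\varepsilon\kappa<1$, Assumption 2 holds.

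Define

$$\Lambda(x):=\lim_{s\to\infty}(s-\xi_x(s))=-\tau+\int_\omega^1\frac{1-u}a\,\mathrm du,$$

where $a$ is evaluated along the accelerating solution. This function is nonincreasing in $\omega$, and it decreases in $\tau$ at rate at least $\mu:=1-\varepsilon\kappa/2$. Since $\bar a=a$, acceleration profiles do not cross, so the function $\Gamma$ of Lemma 2 is monotone. Its limit is $\Lambda(x)-\Lambda(\tilde x)$. It therefore suffices to prove $\Lambda(x)\le\Lambda(\tilde x)$ for the pairs in (6). This is clear if $\tilde\omega\le\omega$.

Otherwise put $\Delta=\tau-\tilde\tau$. Braking from $\tilde x$ to the speed $\omega$ takes a time $s$, and by Lemma 1d it ends at a position $\tau_1\in[\tilde\tau,\tau]$. Hence

$$Vs=G(\tilde x)-G(\tau_1,\omega)\le G(x)-G(\tau_1,\omega)\le\kappa(v_{\mathrm r}+V\varepsilon)\Delta.$$

Accelerating from $x$ to the speed $\tilde\omega$ takes at most $s/\rho$ and ends beyond $\tau$. By (10),

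$$\Lambda(x)-\Lambda(\tilde x)\le s/\rho-\mu\Delta\le\big(\kappa(1-\varepsilon/2)-1\big)\Delta\le0.\qquad∎$$

## IV. Safe Tracking for General Dynamics

The proof of Theorem 1 relies on the order structure of second-order profiles. We now bound the value of foresight without that structure.

### A. Rest-to-Rest Moves

Let the competitors and the controller use two arbitrary time-invariant control systems, each with a continuous nondecreasing clock. Both start at rest at a position $y_0$. The controlled system has a rest state at every position.

**Assumption 3 (Flying starts and moves).** There is a function $F(y,z)\in(0,\infty)$, defined for $y<z$ and nondecreasing in $z$, with the following properties.

**a)** If a competitor state admits a motion that never exceeds $y$, then every motion from that state needs at least $F(y,z)$ to reach $z$.

**b)** For all $y<z$, the controlled system can move from its rest state at $y$ to its rest state at $z$ within $F(y,z)/4$, reaching each $y'\in(y,z]$ within $F(y,y')/4$.

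The controller makes decisions at times $s_i$, starting with $s_0=0$. Suppose that it rests at $y_i$ at time $s_i\in[t_k,t_{k+1})$. It executes the move of Assumption 3b to

$$y_{i+1}:=\sup\{z\ge y_i:\ s_i+F(y_i,y)/4\le D_k(y)\ \text{ for all }y\in(y_i,z)\},\tag{11}$$

which is finite by Assumption 1a. Put $d_i=F(y_i,y_{i+1})/4$, with $d_i=0$ if $y_{i+1}=y_i$. The next decision is made at $s_{i+1}=\max\{s_i+d_i,\,t_{k+1}\}$.

**Theorem 2 (General dynamics).** Suppose that Assumption 3 holds and that both systems start at rest. In every environment that satisfies Assumption 1a, the controller (11) is safe and is never behind any competitor.

*Proof.* By (11), each move meets the deadlines before its endpoint. By upper semicontinuity, it meets the one at the endpoint too. Completing the moves begun before $t_{k+1}$ and then resting gives a plan at step $k$. The controller is therefore safe.

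Call a motion of the competitors' system *$i$-safe* if it starts from the initial state and satisfies Definition 1 for all $k$ with $t_k<s_i$. For $s_i\in[t_k,t_{k+1})$, put $c_{i+1}=s_{i+1}-t_{k+1}$, and put $c_0=0$. Then $0\le c_{i+1}\le d_i$, and $c_{i+1}>0$ implies $s_{i+1}=s_i+d_i$. We prove by induction that every $i$-safe motion satisfies, for all $y>y_i$,

$$\tilde\theta(y)\ge s_i-c_i+F(y_i,y),\tag{12}$$

$$\tilde\theta(y)\ge s_i+F(y_i,y)/4.\tag{13}$$

For $i=0$, both follow from Assumption 3a. Assume them up to $i$, take an $(i+1)$-safe motion, and let $s_i\in[t_k,t_{k+1})$.

Replace this motion after $t_k$ by its plan at step $k$. The result agrees with the original up to $t_{k+1}$, so it is $i$-safe. By (13) and (1), every $y>y_i$ that it reaches satisfies $s_i+F(y_i,y)/4\le D_k(y)$. Hence it never exceeds $y_{i+1}$. Assumption 3a, applied to the common state at $t_{k+1}$, gives (12) at index $i+1$ for the original motion.

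Now fix $y>y_{i+1}$. Put $\hat d_n=d_n$ for $n\le i$, and $\hat d_{i+1}=F(y_{i+1},y)/4$. Let $j\le i+1$ be the largest index with $c_j\le2\hat d_j$, which exists because $c_0=0$. For $j<n\le i+1$ we have $c_n>2\hat d_n\ge0$. Hence $s_n=s_{n-1}+\hat d_{n-1}$ and $\hat d_n<\hat d_{n-1}/2$. Summing the geometric series gives

$$s_{i+1}+\hat d_{i+1}\le s_j+2\hat d_j\le s_j-c_j+4\hat d_j\le s_j-c_j+F(y_j,y).$$

By (12) at index $j$, the right side is at most $\tilde\theta(y)$. This is (13) at index $i+1$.

The controller reaches $y\in(y_i,y_{i+1}]$ by time $s_i+F(y_i,y)/4$, so by (13) no competitor arrives earlier. If $y>y_i$ for all $i$, no competitor reaches $y$, since $s_i\to\infty$. ∎

### B. Derivative Bounds of Any Order

Limits on jerk and higher derivatives lead to the clock model

$$\dot\tau\ge0,\qquad|\tau^{(j)}|\le M_j,\quad j=1,\dots,m,\tag{14}$$

with $0<M_j<\infty$ and state $(\tau,\dots,\tau^{(m-1)})$. A system that is *$c$ times faster* has the bounds $c^jM_j$. We first show that the threshold of Corollary 1 has no analogue beyond order two.

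**Theorem 3 (No optimal controller for $m\ge3$).** Let the controller and the competitors both obey (14), with $m\ge3$. For every $\ell$, every $V$ and all sufficiently small $t_{\mathrm s}$, no safe controller is optimal under Assumption 1, even from rest.

*Proof.* Write $M=M_m$ and start at rest at $0$. Define

$$\varphi(t):=\operatorname{vol}\Big\{u\in\prod_{j=0}^{m-1}[0,2^j]:\ \sum_ju_j\le t\Big\}.$$

This function is nondecreasing, equals $t^m/m!$ on $[0,1]$, and is a constant of size at least $1$ for $t\ge2^m$. Its $m$th derivative is a signed sum of indicators of disjoint unit intervals, so $|\varphi^{(m)}|\le1$. Hence the move $\varphi_h(t)=Mh^m\varphi(t/h)$ satisfies (14) for all small $h$.

Fix an integer $N>(m!+1)2^{m^2}$ and put $H=Nt_{\mathrm s}$. Take $t_{\mathrm s}$ so small that $\varphi_h$ satisfies (14) for $h\le NH$. Use the forecasts

$$D_k(y)=\max\{t_k,\min\{H,(C-\ell(y))/V\}\},$$

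with $C$ so large that the last term restricts none of the finitely many competitor moves below.

Suppose that a controller is optimal. In this environment it rests from time $H$ on. Comparison with $\varphi_{H/2^m}$ gives

$$\tau(H)\ge2^{-m^2}MH^m.\tag{15}$$

For any $k<N$, consider the environment in which $H$ is replaced by $H+2^mNH$ in the forecasts from step $k$ on. The controller's state at $t_k$ is unchanged. A competitor can wait until $t_k$ and then perform $\varphi_{NH}$. At time $t_k+NH$ it is at $M(NH)^m/m!$. Optimality and Taylor's formula give

$$\sum_{j=0}^{m-1}\tau^{(j)}(t_k)\frac{(NH)^j}{j!}\ge0.$$

The controller started from rest, so $|\tau^{(j)}(t_k)|\le MH^{m-j}$. It follows that $\tau^{(m-1)}(t_k)\ge-m!\,MH/N$. In the original environment we therefore have

$$\tau^{(m-1)}\ge-\eta\ \text{ on }[0,H],\qquad\eta:=(m!+1)MH/N.$$

Since $m\ge3$ and the controller rests at time $H$, we have $\tau^{(m-2)}(H)=0$. Thus $\tau^{(m-2)}\le\eta H$ on $[0,H]$. Integrating from rest gives $\tau(H)\le\eta H^{m-1}$, which contradicts (15) by the choice of $N$. ∎

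Foresight is thus useful at every order above two. Its value is nevertheless bounded uniformly in the order.

**Theorem 4 (Universal speed-up).** Let the competitors obey (14), for any $m\ge1$ and any bounds $M_j$. Let the controlled system be $8\mathrm e$ times faster, and let both start at rest. For every $t_{\mathrm s}>0$, there is a safe controller that is never behind any competitor, in any environment that satisfies Assumption 1a.

*Proof.* We verify Assumption 3. For $\delta>0$, put $B_0=\delta$ and $B_j=2M_j$ for $1\le j\le m$. Let $K_0,\dots,K_m$ be the largest log-convex minorant of $B_0,\dots,B_m$, so that $K_0=\delta$ and $K_m=B_m$. The formula for the slopes of a greatest convex minorant gives

$$\lambda_j(\delta):=\frac{K_j}{K_{j+1}}=\min_{p\le j}\,\max_{q>j}\Big(\frac{B_p}{B_q}\Big)^{1/(q-p)},\qquad0\le j<m.$$

These numbers are nonincreasing in $j$ and nondecreasing in $\delta$. Their product is $\delta/B_m$. Define

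$$F(y,y+\delta):=\frac1{\mathrm e}\sum_{j=0}^{m-1}\lambda_j(\delta).$$

*Flying starts.* Take two motions of (14) from the same state at time $0$, the second of which never exceeds $y$. Let $\zeta$ be the first clock minus the second. Then $\zeta^{(j)}(0)=0$ for $j<m$, and $|\zeta^{(j)}|\le B_j$ for $j\ge1$. The first motion can be at $y+\delta$ only when $\zeta\ge\delta$.

Put $S_j=\mathrm e^{-1}\sum_{i=j}^{m-1}\lambda_i$, so that $S_m=0$ and $S_0=F(y,y+\delta)$. Let $E(S_j)=\mathrm e^{-j}$, interpolate $\log E$ linearly, and set $E=1$ after $S_0$. Then $\dot E/E=\mathrm e/\lambda_j$ on $(S_{j+1},S_j)$. Put $w_j=K_j\mathrm e^jE$.

Call $q$ a contact index if $K_q=B_q$. We show by downward induction that $|\zeta^{(q)}|\le w_q$ almost everywhere on $[0,\infty)$, for every contact index $q\ge1$. For $q=m$ this follows from $w_m\ge B_m$.

Let $p$ be the contact index preceding $q$, so that $\lambda_p=\dots=\lambda_{q-1}$. On $(0,S_p)$ we have $\dot E/E\ge\mathrm e/\lambda_p$, and hence $\dot w_j\ge w_{j+1}$ for $p\le j<q$. Integrating $q-p$ times, and using $w_j(0)>0$, gives $|\zeta^{(p)}|<w_p$ on $[0,S_p]$.

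If $p\ge1$, then $w_p\ge B_p$ after $S_p$, and the induction continues. At $p=0$ we obtain $|\zeta|<w_0\le\delta$ on $[0,S_0]$. This proves Assumption 3a.

*Moves.* For a distance $\Delta>0$, define

$$\psi(t):=B_m\operatorname{vol}\Big\{u\in\prod_{j=0}^{m-1}[0,\lambda_j(\Delta)]:\ \sum_ju_j\le t\Big\}.$$

This function rises monotonically from $0$ to $\Delta$ in the time $\mathrm eF(y,y+\Delta)$. For $\delta\le\Delta$, the box for $\delta$ lies inside the box for $\Delta$ and has volume $\delta/B_m$. Therefore

$$\psi\big(\mathrm eF(y,y+\delta)\big)\ge\delta.$$

Moreover, $\dot\psi=\Delta\,\chi_0*\dots*\chi_{m-1}$, where $\chi_j$ is the uniform density on $[0,\lambda_j(\Delta)]$. The derivative of $\chi_j$ is a measure of total variation $2/\lambda_j$. Differentiating the first $j-1$ factors and bounding the next one by $1/\lambda_{j-1}$ gives

$$|\psi^{(j)}|\le\frac{2^{j-1}\Delta}{\lambda_0\cdots\lambda_{j-1}}=2^{j-1}K_j\le2^jM_j,\qquad1\le j\le m,$$

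where $\lambda_i$ and $K_j$ are those for $\Delta$. These bounds hold on the whole real line, so $\psi$ connects rest states.

The move $y+\psi(4\mathrm et)$ thus meets the times in Assumption 3b, and its $j$th derivative is bounded by $(8\mathrm e)^jM_j$. Theorem 2 applies. ∎

**Remark 3.** The controller (11) stops after every move, and the constant $8\mathrm e<22$ is not claimed to be sharp. Theorems 2 and 4 bound what foresight can achieve. They are not meant as designs for comfortable motion.

## V. Examples

All values below follow from the formulas of Section III. In each case, the reference speed is taken as the top speed.

### A. Double Integrator

The double integrator in [1] has accelerations in $[-1,5]\ \mathrm{m/s^2}$ and a reference speed of $4\ \mathrm{m/s}$. By Corollary 1, an optimal controller exists exactly when $V\ge0.8\ \mathrm{m/s}$. If obstacles are assumed capable of walking speed in any direction, no predictor of their behavior can reduce the delay of (4).

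### B. Robotic Arm

Take the human speed $V=1.6\ \mathrm{m/s}$ used in [10], and a manipulator path with $\rho=0.8$ and $\varepsilon=0.1$. By Corollary 2, the scheme (4) is optimal if no point of the arm exceeds $0.99\ \mathrm{m/s}$ along the reference. This holds for any number of people and any motions consistent with Example 1.

### C. Autonomous Vehicle

Consider a car with acceleration $2.5\ \mathrm{m/s^2}$, braking $7.5\ \mathrm{m/s^2}$ and top speed $14\ \mathrm{m/s}$, and let $V=2\ \mathrm{m/s}$. A car at rest has the same value of $G$ as one that is $28/3\ \mathrm m$ behind it and moves at $10\ \mathrm{m/s}$. Under full acceleration, the second ends up $80/3\ \mathrm m$ ahead.

Condition (6) therefore fails, and every safe controller can be blocked. By (9), optimality against the original car is restored when the acceleration is raised to about $7.82\ \mathrm{m/s^2}$.

## VI. Conclusions

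For second-order systems on a fixed path with monotone stopping time, we have determined when a reference can be tracked with the least safe delay in every environment. Either the farthest-stop scheme is never behind any safe motion, or every safe controller can be blocked while a safe motion continues. With derivative bounds of higher order and fast sampling, optimality with equal bounds is impossible, but from rest a universal speed-up makes up for any knowledge of the future.

The results concern deadline forecasts, so they do not cover plans that count on an obstacle vacating a region. They also do not cover lateral avoidance or obstacles that react to the system. These cases, and the best constant in Theorem 4, are left open.
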